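# Exponentially long affine scaling trajectories for every Hessian metric

Claude

*Autonomous unpublished manuscript*

We show that no Hessian metric gives polynomially short affine scaling trajectories from all starting points of polynomial bit length. We construct a polytope with $6k+2$ inequalities, and lists of objectives and interior starting points, all with entries of $O(k)$ bits. For every Hessian metric whose potential has a gradient that blows up at the boundary, even one designed for this polytope, some listed pair has a trajectory of length $\Omega(2^k)$. Length means the limit of the step fraction times the number of iterations, as the step fraction tends to zero. We also treat the power metrics of exponent $1<r\le2$. Up to factors polynomial in the number of inequalities, in $1/(r-1)$ and in logarithms, their worst-case length on polytopes is $\kappa^{2/r-1}\rho^{1-1/r}$. Here $\kappa$ is the circuit imbalance of the matrix and $1/\rho$ is the smallest relative slack at the start. When $\rho\le\kappa$ or $\rho\ge\kappa^3$, no Hessian metric improves on the best power metric in the worst case by more than such factors. The lower bounds also apply to methods that follow the trajectory in a wide neighbourhood, but not to long steps that leave it.

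Keywords: Interior Point Algorithms; Affine Scaling Algorithms; Hessian Metrics; Lower Bounds

## 1 Introduction

We study how much an affine scaling algorithm can gain from the choice of its metric. Dikin's method [1] and its dual version [2] move along the gradient of the objective with respect to the Hessian of the logarithmic barrier. Cunha, Pinto, Oliveira and da Cruz Neto [3] use instead the power $-r$, $r\ge1$, of the diagonal matrix of variables or slacks. The value $r=2$ gives Dikin's direction and $r=1$ the multiplicative one [4]. They note that no polynomial bound is known for the classical methods, and ask how their families depend on $r$. Convergence results for power metrics are also found in [5–7].

All these metrics are *Hessian metrics*: Hessians of convex potentials whose gradient blows up at the boundary. The general class is studied in [8–10]. It allows arbitrary weights, a different exponent for each variable, redundant constraints and all self-concordant barriers. The natural question is whether some member, perhaps fitted to the feasible set, makes gradient descent efficient from every starting point without any centering.

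The known negative results do not decide this. Megiddo and Shub [11] showed that Dikin's trajectories can pass near all vertices of a Klee–Minty cube, and [12] obtains the same for the central path by adding redundant constraints. In both cases the example is built against a given metric. Allamigeon, Gaubert and Vandame [14], extending [13], treat all self-concordant barriers. Their data necessarily have exponential bit length, since those central paths can be followed in polynomially many steps. For the Physarum dynamics, a weighted form of $r=1$, the step bounds of [15,16] are polynomial in the magnitudes of the data, not in their bit lengths.

We answer the question in the negative and measure how much is lost.

- There is one explicit polytope in dimension $2k+1$ on which **every** Hessian metric has a trajectory of length $\Omega(2^k)$ before a constant accuracy is reached. The objective and the starting point come from fixed lists with entries of $O(k)$ bits (Theorem 2.7). Drawing the metric at random does not help (Corollary 2.8).
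- For the power metrics with $1<r\le2$, the worst-case length on polytopes is $\kappa^{2/r-1}\rho^{1-1/r}$, up to the factors named in the abstract (Theorems 3.2 and 3.3).
- Up to the same factors, $r=2$ is worst-case optimal among all Hessian metrics when $\rho\le\kappa$. An exponent close to $1$ is optimal when $\rho\ge\kappa^3$ (Theorem 4.1).

These statements concern trajectories. They give the iteration count in the limit of small step fractions, and they bound the number of segments of any method that stays near the trajectory. We claim nothing about a fixed long step fraction. The metric may depend on the polytope and on the lists, but not on the objective and starting point actually chosen.

The proof starts from the known fact that the gradient of the potential maps trajectories to straight lines [8,9,18]. Our folding inequalities are of the kind used by Klee and Minty [19] and by Ben-Tal and Nemirovski [20]. Flattening a polytope was used by Black [21] against families of pivot rules. The new element is a polytope containing exponentially long edge paths, each close to a line segment, whose directions form a basis. Any potential must vary appreciably along one of these directions, and this forces a trajectory to follow the corresponding path.

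Section 2 presents the method in a general Hessian metric and proves the lower bound. Section 3 treats the power metrics, and section 4 compares them with all the others. Some conclusions close the paper.

## 2 Affine Scaling Method in a Hessian Metric

### 2.1 *Introduction*

Let $A$ be an $m\times n$ matrix. We work with the problem

$$
\text{(D)}\qquad \text{maximize } b^Ty\quad\text{subject to}\quad s(y):=c-A^Ty\ge0 .
$$

Let $P$ be its feasible set, $P^{++}=\{y:s(y)>0\}$, and $\Delta(y)=\max_{z\in P}b^Tz-b^Ty$. We make the following assumptions.

**Assumption 1:** $P$ is bounded, $P^{++}\neq\emptyset$ and $b\ne0$. In particular, $A$ has rank $m$ and $n\ge2$.

**Assumption 2:** The potential $h:P^{++}\to\mathbb R$ has a positive definite, locally Lipschitz Hessian, and $\|\nabla h(y)\|\to\infty$ as $y$ approaches the boundary of $P$.

We call $\nabla^2h$ a Hessian metric, and define

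$$
dy(y)=\nabla^2h(y)^{-1}b,\qquad ds(y)=-A^Tdy(y),\qquad \mu(y)=\max_i\frac{-ds_i(y)}{s_i(y)} .
$$

Since $P$ is bounded, $\mu(y)>0$. The Hessian affine scaling algorithm (HAS) moves a fraction $\delta$ of the way to the boundary.

> **Algorithm HAS:**
> **initialization:** Let $y=y^0\in P^{++}$, $\delta\in(0,1)$ and $\varepsilon>0$
> **while** $\Delta(y)>\varepsilon$
> $\qquad y=y+\dfrac{\delta}{\mu(y)}\,dy(y)$
> **end while**
> **end Algorithm HAS**

With $S=\operatorname{diag}(s)$ and $\nabla^2h=AS^{-r}A^T$, $r\ge1$, this is the dual algorithm GDAS of [3]. A primal linear program takes the form (D) once its affine space is parametrized, the primal variables becoming the slacks. The same metric then gives the primal algorithm GPAS of [3], with its safety parameter $\beta$ set to zero. A positive $\beta$ only shortens the steps.

The *trajectory* from $y^0$ is the solution of $\dot y=dy(y)$, $y(0)=y^0$. The next lemma is standard [8,9].

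**Lemma 2.1** *The trajectory exists for all $t\ge0$, and:*

*(a) $\nabla h(y(t))=\nabla h(y^0)+tb$;*

*(b) for every $q\in P^{++}$,*

$$
t\,b^T(q-y(t))\le\big(\nabla h(y^0)-\nabla h(q)\big)^T(y(t)-q); \tag{1}
$$

*(c) $\Delta(y(t))$ decreases strictly to $0$.*

*Proof* The map $\nabla h$ is injective, proper and a local diffeomorphism. Its image is therefore open and closed, so it is a diffeomorphism onto $\mathbb R^m$. The curve defined by (a) solves the differential equation. Part (b) is the inequality $(\nabla h(y(t))-\nabla h(q))^T(y(t)-q)\ge0$, rewritten with (a). Finally, $b^T\dot y>0$, and dividing (1) by $t$ gives $\lim b^Ty(t)\ge b^Tq$ for all $q\in P^{++}$. □

Let $t_\varepsilon$ be the first time at which $\Delta(y(t))\le\varepsilon$. The *length* of the trajectory is

$$
\ell=\int_0^{t_\varepsilon}\mu(y(t))\,dt .
$$

**Proposition 2.2** *Let $\Delta(y^0)>\varepsilon$.*

*(a) If HAS performs $I_\delta$ iterations, then $\delta I_\delta\to\ell$ as $\delta\to0$.*

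*(b) If $f$ is a convex combination of slacks and $t<t'$, then $\int_t^{t'}\mu\ge\ln\big(f(y(t))/f(y(t'))\big)$.*

*Proof* HAS is Euler's method with step $\delta$ for the locally Lipschitz field $dy/\mu$. The exact solution is the trajectory parametrized by length, and it exists on an interval longer than $[0,\ell]$. Euler's method converges uniformly on compact subintervals. Along the exact solution, $\Delta$ decreases strictly and equals $\varepsilon$ at $\ell$. This proves (a). Part (b) follows from $-\dot s_i\le\mu s_i$, which gives $-\dot f\le\mu f$. □

We will measure problems by two numbers:

$$
\kappa(A)=\max_{B,i,j}\big|(A_B^{-1}A)_{ij}\big|,\qquad
\rho(y^0)=\frac{\max_{y\in P}\|s(y)\|_\infty}{\min_i s_i(y^0)} .
$$

Here $B$ ranges over the bases of $A$. The first is the circuit imbalance [17, Proposition 3.1], and it equals $1$ for totally unimodular matrices.

### 2.2 *Test Problems*

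Fix integers $k\ge5$ and $M\ge2$, and a gain $a\in\{\tfrac12,1\}$. Either gain gives an exponential bound. The two values are needed only in section 4. Set

$$
N=2^k,\quad G=(2a)^k,\quad \omega=2^{-10},\quad \lambda=\frac{\omega}{2kG},\quad \lambda_j=\lambda\Big(\frac a2\Big)^j .
$$

Then $\sum_{j\ge1}\lambda_j\le\lambda$ and $\lambda_k=4^{-k}/(2^{11}k)$. The fold

$$
\phi_j(z)=a\,|z-\lambda_{j-1}/2|
$$

maps $[0,\lambda_{j-1}]$ onto $[0,\lambda_j]$.

The polytope $P_{k,a}$ consists of the points $y=(\xi,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ such that

$$
0\le\xi\le1,\qquad \phi_j(u_{j-1})\le u_j\le\xi+j,\qquad \phi_j(v_{j-1})\le v_j\le\xi+j\qquad(1\le j\le k), \tag{2}
$$

where $u_0$ and $v_0$ both stand for $\lambda\xi$. Each lower bound is a pair of linear inequalities, with slacks $u_j\pm a(u_{j-1}-\lambda_{j-1}/2)$, and likewise for $v$. Thus $n=6k+2$, and each inequality involves at most two variables. Each of $u_k$ and $v_k$ is the average of two slacks.

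Define $z_0(\xi)=\lambda\xi$ and $z_j(\xi)=\phi_j(z_{j-1}(\xi))\in[0,\lambda_j]$. For $i=0,\dots,k$, consider the path $\pi(\xi)$, $0\le\xi\le1$, with first coordinate $\xi$ and

$$
u_j=z_j(\xi)\ \ (j\le i),\qquad u_j=\xi+j\ \ (j>i),\qquad v_j=z_j(\xi)\ \ (\text{all }j).
$$

It lies in $P_{k,a}$. Its *direction* $e_\pi$ has entry $1$ at $\xi$ and at the $u_j$ with $j>i$, and entry $0$ elsewhere. Its *penalty* is the affine function

$$
F_\pi(y)=\sum_{j\le i}w_ju_j+\sum_{j>i}(\xi+j-u_j)+\sum_{j=1}^kw_jv_j ,
$$

where $w_{k+1}=0$ and $w_j=1+2aw_{j+1}$. The weights $w_1,\dots,w_k$ are integers in $[1,kG]$, so $0\le F_\pi\le4k^3G$ on $P_{k,a}$.

Exchanging $u$ and $v$ gives the mirror paths, with their own directions and penalties. The path $i=k$ is its own mirror, so there are $2k+1$ paths in all. For a point $y$ with first coordinate $\xi$, write

$$
E_\pi(y)=F_\pi(y)-F_\pi(\pi(\xi)).
$$

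**Lemma 2.3** *The following statements hold:*

*(a) for $l=0,\dots,N$, $z_k(l/N)$ equals $\lambda_k$ if $l$ is even, and $0$ if $l$ is odd;*

*(b) $0\le F_\pi(\pi(\xi))\le\omega$ and $\|\pi(\xi)-\pi(\xi')-(\xi-\xi')e_\pi\|_1\le\omega$;*

*(c) the directions form a basis, and $\|\theta\|_\infty\le2\max_\pi|\theta^Te_\pi|$ for every vector $\theta$.*

*Proof* Write $z_j(l/N)=\lambda_jl_j/2^{k-j}$. Then $l_0=l$ and $l_j=|l_{j-1}-2^{k-j}|$. The parity changes only at $j=k$, and $l_k\in\{0,1\}$. This proves (a).

The two quantities in (b) are at most $2kG\sum_{j\ge1}\lambda_j\le\omega$ and $2\sum_{j\ge1}\lambda_j\le\omega$, respectively. For (c), every unit vector is a direction or a difference of two directions. □

**Lemma 2.4** *Every $y\in P_{k,a}$ satisfies $\|y-\pi(\xi)\|_1\le E_\pi(y)$.*

*Proof* By symmetry, let $\pi$ be the unmirrored path of index $i$. For $j\le i$, put $d_j=u_j-z_j(\xi)$, so that $d_0=0$. By (2),

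$$
d_j\ge\phi_j(u_{j-1})-\phi_j(z_{j-1})\ge-a|d_{j-1}|.
$$

Hence $d_j\ge|d_j|-2a|d_{j-1}|$, and

$$
\sum_{j\le i}w_jd_j\ge\sum_{j\le i}(w_j-2aw_{j+1})|d_j|=\sum_{j\le i}|d_j| .
$$

The same argument applies to $v$. For $j>i$, the term $\xi+j-u_j$ is exactly the deviation of $u_j$ from the path. □

To each path we attach two *test objectives*. They are defined, up to an additive constant, by

$$
-b^Ty=F_\pi(y)+\frac{\zeta(y)}{16},\qquad\text{with }\ \zeta=\xi\ \text{ or }\ \zeta=1-\xi . \tag{3}
$$

We put $e=e_\pi$ in the first case and $e=-e_\pi$ in the second, so that $\zeta$ increases at unit rate along $e$.

Let $o(\xi)$ be the point with $u_j=v_j=\xi+j-\frac12$. Its slacks, apart from $\xi$ and $1-\xi$, are at least $\frac14$. Set

$$
\vartheta=\frac{\lambda_k}{M+1},\qquad \eta=\frac{\vartheta}{12k^3G}.
$$

The *test points* of $\pi$ are the $N-1$ interior points

$$
q=(1-\eta)\,\pi(l/N)+\eta\,o(l/N),\qquad l=1,\dots,N-1 .
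$$

They satisfy

$$
E_\pi(q)\le4k^3G\eta=\vartheta/3\le\omega . \tag{4}
$$

All entries of the inequalities, test objectives and test points are rationals of $O(k+\log M)$ bits.

**Lemma 2.5** *For $P_{k,a}$ and every test point $q$,*

$$
\rho(q)\le2^{19}Mk^5(8a)^k,\qquad \kappa(A)\le2^{12}k\,(2/a)^k .
$$

*Proof* All slacks on $P_{k,a}$ are at most $2k+2\le3k$, and those of $q$ are at least $\eta/4$. So $\rho(q)\le12k/\eta$, which gives the first bound.

A row of $A_B^{-1}A$ has an entry equal to $1$. It has the form $(A^Tg)^T$, where $g$ is determined up to scale by equations of the kinds

$$
g_\xi=0,\qquad g_{u_j}=g_\xi,\qquad g_{u_1}=\pm a\lambda g_\xi,\qquad g_{u_j}=\pm a\,g_{u_{j-1}}\ \ (j\ge2),
$$

and their analogues for $v$. Equations of the last kind split the coordinates of $u$ and $v$ into runs. On each run, $a^{-j}|g_j|$ is constant.

If $g_\xi=0$, the restriction of $g$ to one run satisfies the same equations. So $g$ is supported on one run, and we scale it so that $|g_j|=a^j$ there.

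Otherwise, scale so that $g_\xi=1$. A run on which $g\ne0$ must occur in an equation of the second or third kind, since $g$ could otherwise be set to zero on it. So every nonzero $|g_j|$ equals $\lambda a^j$, or $a^{j-l}$ for some $1\le l\le k$.

In both cases, the entries of $A^Tg$ are integer multiples of $\lambda a^k$, of absolute value at most $2a^{-k}$. Thus $\kappa(A)\le2/(\lambda a^{2k})$, which is the second bound. □

### 2.3 *Lower Bound for Every Hessian Metric*

From now on, $h$ is any potential on $P_{k,a}$ that satisfies Assumption 2. The next lemma applies (1) twice. Part (a) says that after a certain time the trajectory is pressed against the path. Part (b) says that at this time it still has far to go.

**Lemma 2.6** *Let $y(t)$ be the trajectory from $y^0$ for the objective (3), and let $q$ be a test point of $\pi$. Put $g=\nabla h(y^0)-\nabla h(q)$, and suppose that $\|g\|_\infty\le2\Lambda$, with $\Lambda>0$.*

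*(a) If $t\ge4\Lambda$ and $\zeta(y(t))=\zeta(q)$, then $E_\pi(y(t))\le\vartheta$.*

*(b) If $g^Te\ge\Lambda/2$, then $\zeta(y(4\Lambda))>\zeta(q)-\frac1{16}$.*

*Proof* Write $y=y(t)$ and $D=\zeta(q)-\zeta(y)$, and drop the index $\pi$. Inequality (1) reads

$$
t\Big(F(y)-F(q)-\frac D{16}\Big)\le g^T(y-q). \tag{5}
$$

In case (a), $y$ and $q$ have the same first coordinate. Lemma 2.4 and (5) give

$$
t\,(E(y)-E(q))\le2\Lambda\,(E(y)+E(q)).
$$

Since $t\ge4\Lambda$, we get $E(y)\le3E(q)$. By (4), this is at most $\vartheta$.

In case (b), we may assume $D\ge0$. Lemma 2.3(b), Lemma 2.4 and (4) give $\|y-q+De\|_1\le E(y)+2\omega$. Moreover, $F(y)\ge E(y)$ and $F(q)\le2\omega$. Taking $t=4\Lambda$ in (5) and dividing by $\Lambda$, we obtain

$$
4E(y)-8\omega-\frac D4\le-\frac D2+2E(y)+4\omega .
$$

As $E(y)\ge0$, it follows that $D\le48\omega<\frac1{16}$. □

We can now prove the main theorem.

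**Theorem 2.7** *Let $k\ge5$, $M\ge2$, $a\in\{\frac12,1\}$, $\varepsilon=2^{-10}$ and $J=2^{k-4}$. Let $h$ be any potential on $P_{k,a}$ satisfying Assumption 2. Then there are at least $J$ test points $y^0$, each with a test objective, whose trajectories have the following property. For $f=u_k$ or $f=v_k$, there are times $t_1<t_1'<\dots<t_J<t_J'<t_\varepsilon$ such that*

$$
f(y(t_j))\ge M\vartheta,\qquad f(y(t_j'))\le\vartheta\qquad(j=1,\dots,J). \tag{6}
$$

*In particular, $\ell\ge2^{k-4}\ln M$.*

*Proof* We first choose the starting point and the objective. By Lemma 2.3(c), there is a vector $\theta^*$ such that, for every path $\pi$, the number $\theta^{*T}e_\pi$ is the median of $\nabla h(q)^Te_\pi$ over the $N-1$ test points of $\pi$. Put $\theta(y)=\nabla h(y)-\theta^*$.

Order the test points of all paths by decreasing $\|\theta(q)\|_\infty$, and let $y^0$ be any of the first $N/16=J$. Set $\Lambda=\|\theta(y^0)\|_\infty$, and call a test point *regular* if $\|\theta(q)\|_\infty\le\Lambda$. Fewer than $N/16$ test points are not regular. Since $\nabla h$ is injective, $\Lambda>0$. Every regular point satisfies $\|\nabla h(y^0)-\nabla h(q)\|_\infty\le2\Lambda$.

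By Lemma 2.3(c), there are a path $\pi$ and a sign $e=\pm e_\pi$ with $\theta(y^0)^Te\ge\Lambda/2$. We take the corresponding objective (3). By symmetry, assume that $\pi$ is unmirrored, and let $f=v_k$. Number the test points of $\pi$ so that $\zeta(q_l)=l/N$.

Next we locate the trajectory at time $4\Lambda$. By the choice of $\theta^*$, at least $N/2$ of the points $q_l$ satisfy $\theta(q_l)^Te\le0$. More than $7N/16$ of these are regular, so one of them has $l>7N/16$. Lemma 2.6(b), applied to this point, gives

$$
\zeta(y(4\Lambda))>\tfrac38 .
$$

On the other hand, the function $F_\pi+\zeta/16$ is at most $\omega$ at the end of $\pi$ where $\zeta=0$, and $F_\pi\ge0$ on the polytope. So $\Delta(y)\le\varepsilon=\omega$ implies $\zeta(y)\le32\omega=\frac1{32}$. Since $\Delta$ decreases along the trajectory, $t_\varepsilon>4\Lambda$.

For $N/16\le l\le3N/8$, let $T_l$ be the first time after $4\Lambda$ at which $\zeta=l/N$. By continuity, these times exist, are smaller than $t_\varepsilon$, and increase as $l$ decreases. If $q_l$ is regular, Lemmas 2.6(a) and 2.4 give $|v_k-z_k(\xi)|\le\vartheta$ at time $T_l$. At that time $\xi$ is $l/N$ or $(N-l)/N$, and $N$ is even. By Lemma 2.3(a),

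$$
f(y(T_l))\ge\lambda_k-\vartheta=M\vartheta\ \text{ for even } l,\qquad f(y(T_l))\le\vartheta\ \text{ for odd } l .
$$

There are $5N/32$ disjoint pairs $\{l,l-1\}$ with $l$ even and $N/16<l\le3N/8$. Fewer than $N/16$ of them contain a point that is not regular. At least $J$ pairs remain, and they give (6). The bound on $\ell$ follows from Proposition 2.2(b). □

We say that a polygonal line *follows the trajectory within a factor $\nu\geq1$* if it is traversed, in order, by a point $\hat y(t)$ satisfying

$$
s(y(t))/\nu\le s(\hat y(t))\le\nu\,s(y(t)),\qquad 0\le t\le t_\varepsilon .
$$

**Corollary 2.8** *Under the hypotheses of Theorem 2.7:*

*(a) on the problems given by the theorem, $\lim_{\delta\to0}\delta I_\delta\ge2^{k-4}\ln M$;*

*(b) if $\nu^2<M$, a polygonal line that follows one of these trajectories within a factor $\nu$ has at least $2^{k-4}$ segments;*

*(c) the mean of $\ell$ over all pairs of a test point and a test objective is at least $2^{k-9}(2k+1)^{-2}\ln M$. Hence, if $h$ is drawn at random, some fixed pair has at least this expected length.*

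*Proof* Part (a) is Proposition 2.2(a). In (b), $f(\hat y)$ falls $J$ times from at least $M\vartheta/\nu$ to at most $\nu\vartheta$. It therefore crosses the level $\sqrt M\vartheta$ downwards $J$ times, and a segment can do this only once. For (c), there are fewer than $2(2k+1)^2N$ pairs, and at least $N/16$ of them have $\ell\ge2^{k-4}\ln M$. The lists do not depend on $h$, so we may also average over $h$. □

In (b), the factor $\nu$ can be as large as $2^k$ while all entries keep $O(k)$ bits.

## 3 Affine Scaling Method in a Power Metric

### 3.1 *Introduction*

We return to a general problem (D) under Assumption 1, with the metric $AS^{-r}A^T$ and $1<r\le2$. No nondegeneracy is assumed. Write $p=r-1$, $\kappa=\kappa(A)$, $\rho=\rho(y^0)$, $\Delta_0=\Delta(y^0)$ and

$$
\Gamma=\kappa^{2/r-1}\rho^{1-1/r}.
$$

Let $\sigma$ be the vector with entries $s_i^{-p}$. The potential has gradient $A\sigma/p$, so Lemma 2.1(a) becomes

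$$
A(\sigma-\sigma^0)=pt\,b . \tag{7}
$$

Define the primal estimate and the associated projection by

$$
x=S^{-r}A^T(AS^{-r}A^T)^{-1}b,\qquad \Pi=S^{-r}A^T(AS^{-r}A^T)^{-1}A .
$$

Along the trajectory, we then have

$$
\mu=\max_i s_i^px_i,\qquad -\dot\Delta=\sum_is_i^rx_i^2,\qquad pt\,x=\Pi(\sigma-\sigma^0). \tag{8}
$$

We use the following formula, which goes back to Dikin; see [22]. For a positive diagonal matrix $W$, the matrix $WA^T(AWA^T)^{-1}$ is a convex combination of the matrices $A_B^{-1}$, each completed with zero rows outside $B$.

### 3.2 *Length of the Trajectories*

**Lemma 3.1** *For all $i$ and $j$, $|\Pi_{ij}|\le\kappa$ and $|\Pi_{ij}|\,\sigma_j\le\kappa^{2/r-1}\sigma_i$.*

*Proof* The first bound follows from the formula just quoted. The matrix $S^{r/2}\Pi S^{-r/2}$ is an orthogonal projection, so $|\Pi_{ij}|\le(s_j/s_i)^{r/2}$. The geometric mean of the two bounds, with weights $2/r-1$ and $2p/r$, is $\kappa^{2/r-1}(s_j/s_i)^p$. □

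The argument for part (b) below is close to the estimates of [23] for the central path.

**Theorem 3.2** *Let Assumption 1 hold and $0<\varepsilon<\Delta_0$.*

*(a) For $1<r\le2$,*
$$
\ell\le\frac{3n\Gamma}{p}\,\ln\frac{2n\kappa\rho^2\Delta_0}{p\,\varepsilon}.
$$

*(b) For $r=2$, we also have $\ell\le1+\sqrt{2n\rho}\,\ln(2n\rho\Delta_0/\varepsilon)$.*

*Proof* Multiplying $A$ and $c$ by a positive constant changes none of $\ell$, $\kappa$ and $\rho$. So assume that the largest slack on $P$ is $1$. Then $s_i^0\ge1/\rho$ for all $i$. If $s^*$ is an optimal slack vector, (7) gives

$$
pt\,\Delta=(\sigma-\sigma^0)^T(s-s^*)\le\sigma^Ts+\sigma^{0T}s^*\le2n\rho^p . \tag{9}
$$

Fix $t>0$, and let $i$ attain the maximum in (8). By (8) and Lemma 3.1,

$$
pt\,\mu\le n\Gamma+n\kappa\rho^ps_i^p .
$$

If $\kappa\rho^ps_i^p\le\Gamma$, then $\mu\le2n\Gamma/(pt)$. Otherwise $s_i>\kappa^{-2/r}\rho^{-p/r}$, and therefore $s_i^{1-p}\ge\rho^p/\Gamma^2$. In that case, (8) and (9) give

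$$
-\dot\Delta\ge s_i^{1-p}\mu^2\ge\frac{pt\,\Delta\,\mu^2}{2n\Gamma^2},
\qquad\text{that is,}\qquad
\mu^2\le\frac{2n\Gamma}{pt}\cdot\Gamma\,\frac{-\dot\Delta}{\Delta}.
$$

In both cases,

$$
\mu\le\frac{2n\Gamma}{pt}+\Gamma\,\frac{-\dot\Delta}{\Delta}. \tag{10}
$$

For small $t$ we need another bound. If $g^T$ is a row of some $A_B^{-1}$, then $\|A^Tg\|_\infty\le\kappa$. So both points $y^0\pm g/(\kappa\rho)$ are feasible, and $|b^Tg|\le\kappa\rho\Delta_0$. By the convex combination formula, $\mu\le\|x\|_\infty\le\kappa\rho\Delta_0$ at all times.

The interval up to $t_0=1/(\kappa\rho\Delta_0)$ thus contributes at most $1$ to $\ell$. Let $H\ge4$ be the argument of the logarithm in (a). By (9), $t_\varepsilon/t_0\le H$. Integrating (10) from $t_0$, we obtain

$$
\ell\le1+\frac{2n\Gamma}p\ln H+\Gamma\ln H ,
$$

which implies (a), since $n\ge2$.

Now let $r=2$. Then $\mu^2\le\|Sx\|_2^2=-\dot\Delta$. The point $y+\dot y/\|Sx\|_2$ is feasible, so $\mu\le\|Sx\|_2\le\Delta_0$. The interval up to $1/\Delta_0$ thus contributes at most $1$. Afterwards, (9) gives

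$$
\mu\le\sqrt{\frac{2n\rho}{t}\cdot\frac{-\dot\Delta}{\Delta}}\le\frac{\sqrt{2n\rho}}2\Big(\frac1t-\frac{\dot\Delta}\Delta\Big).
$$

Integrating up to $t_\varepsilon\le2n\rho/\varepsilon$ proves (b). □

The factor $\Gamma$ cannot be improved for any $r$. In the next theorem, the parameter $\lambda$ moves the difficulty from the starting point, when $\lambda=\frac12$, to the matrix, when $\lambda$ is small.

**Theorem 3.3** *Let $1<r\le2$, $k\ge3$ and $N=2^k$. Let $\lambda\le\frac12$ be the reciprocal of an integer, with $N^r\lambda^{1-p}\ge1$. There are a problem with $n=3k+2$, a starting point and an accuracy with $\Delta_0/\varepsilon\le8/\lambda$, such that*

$$
\kappa\le\frac2\lambda,\qquad \rho^p\le200k(2k)^pN^r\lambda^{1-p},\qquad \Gamma\le400kN,\qquad \ell\ge\frac N8 .
$$

*Proof* Use one chain of folds, with $a=1$ and the present $\lambda$:

$$
0\le\xi\le1,\qquad |u_{j-1}-\lambda2^{-j}|\le u_j\le j\quad(1\le j\le k),\qquad u_0=\lambda\xi .
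$$

Maximize $4N\lambda\xi-\sum_j2^{k-j}u_j$, with $\varepsilon=N\lambda/2$. Start from $u_j=j-\frac12$ and $\xi=Z^{-1/p}$, where $Z=200kN^r\lambda^{1-p}$.

The proof of Lemma 2.5 gives $\kappa\le2/\lambda$. All slacks are at most $2k$ on the polytope, and the initial ones, apart from $\xi$, are at least $\frac14$. This gives the bounds on $\rho$ and $\Gamma$. Also, $\Delta_0\le4N$.

Put $\tau=pt$. Let $\sigma_j^\pm$ correspond to the slacks $u_j\pm(u_{j-1}-\lambda2^{-j})$, and set $m_j=\sigma_j^++\sigma_j^-$, with $\sigma^\pm_{k+1}=0$. The row of $u_j$ in (7) is

$$
m_j=2^{k-j}\tau+(j-u_j)^{-p}-(\sigma_{j+1}^+-\sigma_{j+1}^-)+C_j,\qquad|C_j|\le12, \tag{11}
$$

where $C_j$ collects the initial values. If $j-u_j\ge\frac12$, it follows that $m_j\le2^{k-j}\tau+m_{j+1}+14$. Otherwise, both lower slacks are at least $\frac14$, so $m_j\le8$ and the same inequality holds. By backward induction,

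$$
m_j\le(2^{k-j+1}-1)\tau+14(k-j+1).
$$

Substituting this bound for $m_{j+1}$ in (11), we get $m_j\ge\tau-14k$ for all $j$.

Let $\tau_1=32k(N/\lambda)^p$. For $\tau\ge\tau_1$, one of $\sigma_j^\pm$ is at least $(4kN/\lambda)^p$. So $u_j$ exceeds its lower bound by at most $\lambda/(4kN)$. The folds are $1$-Lipschitz, and hence

$$
|u_k-z_k(\xi)|\le\frac{\lambda}{4N}\qquad(\tau\ge\tau_1). \tag{12}
$$

Suppose that $\xi\ge\frac12$. Then $(1-\xi)^{-p}\ge\xi^{-p}$, and the row of $\xi$ in (7) gives $Z-4-\lambda m_1\le4N\lambda\tau$. Therefore $Z\le5N\lambda\tau+7k+4$, which forces $\tau>\tau_1$.

The point $\xi=1$, $u_j=z_j(1)$ has value at least $4N\lambda-N\lambda/3$. So $\Delta\le\varepsilon$ requires $\xi>\frac34$, and the trajectory crosses $\frac12\le\xi\le\frac34$ before $t_\varepsilon$, with (12) in force. By the computation in Lemma 2.3(a), $u_k$ falls $N/8$ times from at least $3\lambda/(4N)$ to at most $\lambda/(4N)$. Proposition 2.2(b) completes the proof. □

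## 4 Comparison of the Metrics

We now compare the power metrics with all Hessian metrics on the class of problems with $\kappa(A)\le\bar\kappa$ and $\rho(y^0)\le\bar\rho$. The implied constants below are absolute.

**Theorem 4.1** *Let $\bar\kappa$ and $\bar\rho$ be sufficiently large, and let $L^*=\min\{\bar\kappa,\sqrt{\bar\rho}\}$.*

*(a) Take $r=2$ if $\sqrt{\bar\rho}\le\bar\kappa$, and $r=1+1/\ln\bar\rho$ otherwise. Every problem of the class that satisfies Assumption 1 has, for $\varepsilon<\Delta_0$,*
$$
\ell=O\big(nL^*\ln^2(n\bar\rho\Delta_0/\varepsilon)\big).
$$

*(b) Suppose that $\bar\rho\le\bar\kappa$ or $\bar\rho\ge\bar\kappa^3$. There is a polytope with $n=O(\ln\bar\rho)$ on which every Hessian metric has a problem of the class with $\ln(\Delta_0/\varepsilon)=O(\ln\bar\rho)$ and*
$$
\ell=\Omega\big(L^*/\ln^3\bar\rho\big).
$$

*(c) If $\bar\kappa<\bar\rho<\bar\kappa^3$, part (b) holds with $\sqrt{\bar\kappa}$ in place of $L^*$.*

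*Proof* Part (a) follows from Theorem 3.2. In its second case, $\bar\rho^{\,p}$ is a constant and $\bar\kappa<\bar\rho$, so $\Gamma=O(\bar\kappa)$.

For the other parts, use Theorem 2.7 and Lemma 2.5 with $M=2$, noting that $\Delta_0\le4k^3G+1$. If $\bar\rho<\bar\kappa^3$, take $a=\frac12$ and the largest $k$ with $2^{20}k^54^k\le\min\{\bar\kappa,\bar\rho\}$. If $\bar\rho\ge\bar\kappa^3$, take $a=1$ and the largest $k$ with $2^{12}k^22^k\le\bar\kappa$. In each case the test problems belong to the class, and $2^k$ has at least the stated order. □

Table 1. Worst-case length, up to factors polynomial in $n$, in $1/(r-1)$ and in logarithms.

| Metric | Length |
|---|---|
| Power metric, $1<r\le2$ | $\kappa^{2/r-1}\rho^{1-1/r}$ |
| Best Hessian metric, $\rho\le\kappa$ | $\sqrt\rho$, attained by $r=2$ |
| Best Hessian metric, $\rho\ge\kappa^3$ | $\kappa$, attained by $r=1+1/\ln\rho$ |
| Best Hessian metric, $\kappa<\rho<\kappa^3$ | between $\sqrt\kappa$ and $\min\{\kappa,\sqrt\rho\}$ |

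## 5 Conclusions and Possible Future Research

Exponentially long trajectories are not a defect of the logarithmic barrier. They occur for every Hessian metric, on a single polytope with short data. If nothing is assumed about the matrix, Dikin's metric already has the best possible dependence on the starting point, namely $\sqrt\rho$, up to the factors ignored in Table 1. Within the family of [3], lowering $r$ below $2$ reduces the leading factor of the worst-case length exactly when $\kappa<\sqrt\rho$.

The following questions are not settled here:

- to find the best Hessian metric in the range $\kappa<\rho<\kappa^3$;
- to find the exact worst-case length of the power metrics for $r>2$, where only the lower bound of section 2 is proved;
- to characterize the individual polytopes that admit a Hessian metric with polynomially short trajectories.
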